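# Bounding the error of consistent hypotheses by counting mistake sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem that converts the inductive bias of a consistent learning algorithm, measured by Vapnik-Chervonenkis dimension, into a sample size sufficient for learning. As usual, the observations are independent and identically distributed and the relevant events are assumed measurable. Both sample sizes in Theorem 1 of Haussler's *Quantifying the inductive bias in concept learning* are obtained with their stated constants. The proof uses no second sample, no random permutation and no tail inequality. Its probabilistic part consists of one conditioning step and the binomial theorem.

**Introduction**

The convergence bounds that Haussler *[H86]* obtains in Valiant's model of learning *[V84]* all rest on one result, his Theorem 1, which he takes from *[BEHW86]*. It says that a consistent algorithm learns if the dimension of its hypothesis space grows slowly enough with the sample size $m$. The difficulty is to bound the probability $q$ that some hypothesis with error greater than $\epsilon$ agrees with the whole sample.

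The standard method is the double sampling argument of *[VC71]*, *[HW87]*, *[BEHW89]*. A textbook account is in *[KV94]* and a compact one in the appendix of *[MSWY15]*. It has four probabilistic steps.

1. Draw a second sample, and introduce the event that some hypothesis is right on the first sample and often wrong on the second.
2. Compare the probability of this event with $q$, using a binomial tail or median estimate.
3. Condition on the pooled observations and redistribute them at random between the samples.
4. Take a union bound over the labelings of the pooled observations.

The Sauer-Shelah lemma and some arithmetic then finish the proof. Samples of unequal length improve the constants *[KPW92] [SAB93]*. For finite set systems, *[CM20]* presents an alternative that combines Chernoff's bound with an induction over nested subsamples.

We replace all four steps by one observation. If a hypothesis with error greater than $\epsilon$ is right outside a given set of $k$ observations, then with probability at least $\epsilon^k$ it is wrong on exactly that set. Summing over all sets of observations gives

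$$q\,(1+\epsilon)^m \;\le\; \text{the expected number of labelings of the sample by the hypothesis space.}$$

This is Lemma 1 below. We have not found this inequality or its proof in earlier work.

The idea of choosing a hypothesis from some observations and testing it on independent ones comes from double sampling. There is also a resemblance to the method of *[CS89]*, which compares configurations having no conflicts with those having several. Expected numbers of labelings are a familiar tool, used recently for cardinality bounds in *[HS26]*. Lemma 2 and its proof are classical, and are included to make the argument complete.

## 1. Counting mistake sets

Let $X$ be an instance space with a probability distribution $P$. A *concept* is a subset of $X$. A *sample* of a target concept $c$ consists of independent points $x_1,\dots,x_m$ drawn from $P$, each labeled according to membership in $c$. A hypothesis $h\subseteq X$ is *wrong* at the points of the symmetric difference $h\triangle c$ and *right* elsewhere. Its *error* is $P(h\triangle c)$. It is *consistent* if it is right at every $x_i$, and an algorithm is consistent if its output always is.

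A family $F$ of sets *shatters* a set $S$ if every subset of $S$ equals $S\cap f$ for some $f\in F$. The *dimension* of $F$ is the supremum of the sizes of the finite sets it shatters.

Following *[H86]*, the *effective hypothesis space* of an algorithm is the class $H$ from which it takes its hypotheses when given $m$ observations of a target in a class $C$. Thus $H$ may depend on $C$ and $m$, but not on the sample drawn. The dimension of $H$ is the *numerical bias* of the algorithm. Logarithms are to base 2, although the proof of Theorem 1 is equally valid for natural logarithms.

**Theorem 1.** *[BEHW86] [H86]* Let $r\ge2$ and $0<\epsilon,\delta<1$. Consider a consistent learning algorithm whose numerical bias, for targets in $C$ and sample size $m$, is $d$. Suppose either that $d\le rm^\alpha$, where $0\le\alpha<1$, and

$$(1)\qquad m\ \ge\ \max\left(\frac4\epsilon\log\frac2\delta,\ \left(\frac{8r}{\epsilon(1-\alpha)}\log\frac{8r}{\epsilon(1-\alpha)}\right)^{\frac1{1-\alpha}}\right),$$

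or that $d\le r(\log m)^l$, where $l\ge0$, and

$$(2)\qquad m\ \ge\ \max\left(\frac4\epsilon\log\frac2\delta,\ \frac{2^{l+4}r}{\epsilon}\left(\log\frac{8(2l+2)^{l+1}r}{\epsilon}\right)^{l+1}\right).$$

Then for every distribution $P$ and every target $c\in C$, subject to measurability,¹ the following holds with probability at least $1-\delta$: all consistent hypotheses in the effective hypothesis space, including the one the algorithm returns, have error at most $\epsilon$.

Fix $P$, $c$, $m$ and $H$. Call $h\in H$ *bad* if its error exceeds $\epsilon$. The *mistake set* of $h$ is

$$\{i : h \text{ is wrong at } x_i\}\ \subseteq\ [m]=\{1,\dots,m\}.$$

Let $M$ be the family of mistake sets of bad hypotheses. This is a random family of subsets of $[m]$. Some bad hypothesis is consistent exactly when $\emptyset\in M$, so we must bound

$$q=\Pr(\emptyset\in M).$$

**Lemma 1.** $\;q\,(1+\epsilon)^m\le \mathbb E|M|$.

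*Proof.* We claim that for each $I\subseteq[m]$,

$$(3)\qquad \Pr(I\in M)\ \ge\ \epsilon^{|I|}\,\Pr(\emptyset\in M).$$

Fix the points $x_j$ with $j\notin I$. By Fubini's theorem, it suffices to prove (3) with both probabilities taken over the remaining points only.

If no bad hypothesis is right at all the fixed points, the right side is zero. Otherwise, take one such hypothesis. With probability at least $\epsilon^{|I|}$ it is wrong at all the independent points $x_i$ with $i\in I$, and then its mistake set is $I$. So the left side is at least $\epsilon^{|I|}$, and (3) holds in this case too.

Summing (3) over $I$ gives

$$\mathbb E|M|=\sum_{I\subseteq[m]}\Pr(I\in M)\ \ge\ q\sum_{I\subseteq[m]}\epsilon^{|I|}=q\,(1+\epsilon)^m.\qquad\square$$

The upper bound on $|M|$ is the Sauer-Shelah lemma *[SA72] [SH72]*, which we prove in the form due to Pajor *[PA85]*.

**Lemma 2.** If $H$ has finite dimension $d$, then for every sample, $|M|\le\sum_{j=0}^{d}\binom mj\le 2m^d$.

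*Proof.* We first show, by induction on $|F|$, that any family $F$ of subsets of $[m]$ shatters at least $|F|$ sets. This is clear for $|F|\le1$, since a nonempty family shatters $\emptyset$. Otherwise, choose an index $i$ that lies in some but not all members of $F$. Split $F$ into the members that contain $i$ and those that do not. Neither part shatters a set containing $i$. If one part shatters $J$, so does $F$. If both do, then $F$ also shatters $J\cup\{i\}$. Hence the number of sets shattered by $F$ is at least the sum of the numbers for the two parts, which is at least $|F|$.

Now suppose $M$ shatters $J$. The points $x_j$ with $j\in J$ are distinct, since no mistake set separates two copies of one point. Every pattern of disagreement with $c$ occurs on these points, so $H$ shatters them, and $|J|\le d$. This gives the first inequality. For the second, each nonempty subset of $[m]$ of size at most $d$ is the set of entries of a $d$-tuple, so the sum is at most $1+m^d\le 2m^d$. $\square$

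¹ Measurability assumptions are needed for Theorem 1, and *[H86]* leaves them implicit. We use only that the concepts are measurable and that the events $\{I\in M\}$ are measurable in the completion of $P^m$. The hypothesis chosen in Lemma 1 serves only to bound a conditional probability, so it need not be chosen measurably. The assumption holds for every countable class of measurable concepts. It also holds if $X$ is a standard Borel space, $c$ is Borel, and $H=\{h_\theta\}$ has a standard Borel parameter space with $\{(\theta,x):x\in h_\theta\}$ Borel. Indeed, the error is then a Borel function of $\theta$, so each event is a projection of a Borel set and hence universally measurable (*[K95]*; compare *[G26]*). This covers the pure conjunctive, pure disjunctive and internal disjunctive classes of *[H86]*.

## 2. Application: the convergence rate of a consistent algorithm

The two lemmas give

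$$(4)\qquad q\ \le\ (1+\epsilon)^{-m}\sum_{j=0}^d\binom mj\ \le\ 2m^d(1+\epsilon)^{-m}.$$

It remains to substitute the sample sizes. One elementary fact handles both:

$$(5)\qquad \text{if } A\ge4 \text{ and } y\ge A\log A,\ \text{ then }\ \log y\le \frac{2y}{A}.$$

Indeed, $(\log y)/y$ decreases for $y\ge e$, and at $y=A\log A\ge4$ it is at most $(2\log A)/(A\log A)$.

*Proof of Theorem 1.* We check that $d\log m\le\epsilon m/4$ in both cases.

In the first case, put $\beta=1-\alpha$ and $A=8r/(\epsilon\beta)\ge4$. Condition (1) gives $m^\beta\ge A\log A$, so by (5),

$$d\log m\ \le\ \frac{rm^\alpha}{\beta}\log (m^\beta)\ \le\ \frac{2rm}{\beta A}\ =\ \frac{\epsilon m}4 .$$

In the second case, put $k=l+1$ and $A=2k(8r/\epsilon)^{1/k}$. Since $e^t\ge t$, we have $A\ge2\ln(8r/\epsilon)\ge4$. The second entry of the maximum in (2) is $(A/k)^k(\log (A^k))^k=(A\log A)^k$. Thus $m^{1/k}\ge A\log A$, and by (5),

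$$d\log m\ \le\ r\left(k\log (m^{1/k})\right)^k\ \le\ r\left(\frac{2k}{A}\right)^k m\ =\ \frac{\epsilon m}8 .$$

Finally, $\log(1+\epsilon)\ge\epsilon\log2\ge\epsilon/2$ by concavity. Using $m\ge\frac4\epsilon\log\frac2\delta$, we obtain

$$\log\left(2m^d(1+\epsilon)^{-m}\right)\ \le\ \log2+\frac{\epsilon m}4-\frac{\epsilon m}2\ \le\ \log\delta .$$

By (4), $q\le\delta$. $\square$

## 3. Extensions

The argument gives somewhat more than Theorem 1. We record two consequences, under the same measurability assumption.

1. A smaller failure probability.

Let $\Pi_H(m)$ be the largest number of labelings that $H$ induces on $m$ points. Since $|M|\le\Pi_H(m)$ and $1+\epsilon\ge2^\epsilon$, Lemma 1 gives

$$q\le\Pi_H(m)\,2^{-\epsilon m}.$$

The corresponding double sampling bound in *[BEHW89]* is $2\,\Pi_H(2m)\,2^{-\epsilon m/2}$.

2. A sample size linear in the dimension.

For a class of finite dimension $d$, the usual form of the $\epsilon$-net theorem also follows from (4). Since $(1+\epsilon/3)^2\le1+\epsilon$,

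$$\left(\frac\epsilon3\right)^d\sum_{j=0}^d\binom mj\ \le\ \left(1+\frac\epsilon3\right)^m\ \le\ (1+\epsilon)^{m/2}.$$

Hence $q\le(3/\epsilon)^d\,2^{-\epsilon m/2}$, and $q\le\delta$ as soon as

$$m\ \ge\ \frac2\epsilon\left(d\log\frac3\epsilon+\log\frac1\delta\right).$$

## Conclusion

Theorem 1 comes from comparing two counts on a single sample. If some bad hypothesis is consistent with probability $q$, then the bad hypotheses have on average at least $q(1+\epsilon)^m$ different mistake sets. A hypothesis space of dimension $d$ allows at most $2m^d$.

We have treated only consistent hypotheses, as Theorem 1 does. We leave open whether an equally short count gives the two-sided uniform convergence theorem of *[VC71]*.
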